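# Weight the Labels, Then Step: A Short Proof of the Polarization Property of IMBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

Active outlier detection uses a few queried labels to separate anomalies from normal data. The main theorem of Kang, Park and Kim (2026), the *polarization property*, says that one step of their method IMBoost contracts the inlier risk and raises the outlier risk with high probability. Their proof uses four lemmas, seven auxiliary constants, and side conditions that appear only in their appendix. We derive the same conclusion, with an explicit gain in outlier risk, from one Hoeffding bound and one smoothness inequality. The two risks are treated symmetrically, and the trimmed mini-batch needs no analysis. A single inequality replaces the side conditions, and both of its terms are of the best possible order. Some such condition is unavoidable: the printed statement holds vacuously on $\mathbb R^d$, and on a box it is false, even with the original side conditions.

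## Introduction

**Outlier Detection and Polarization.** A generative model trained on contaminated data tends to fit inliers first. This is the *inlier-memorization (IM) effect*. IMBoost, due to Kang, Park and Kim (2026), hereafter KPK, strengthens the effect by combining a trimmed loss with descent on labeled inliers and ascent on labeled outliers. Their Proposition 2 asserts that a suitable learning rate and suitable weights move the two risks apart.

KPK count the inliers and outliers that survive trimming, split the gradient into four parts, and apply four further concentration bounds. The two risks receive separate arguments. One bounds the learning rate from below and the other from above, and the compatibility of these bounds is not checked.

**Overview of the Proof.** We regard the inlier risk and the *negative* outlier risk as two functions to be decreased. By assumption, their gradients have inner product at least $c_2>0$. A step along the sum of the gradients therefore gives each function its usual first-order decrease, plus a surplus proportional to $c_2$. The surplus absorbs the sampling noise, the curvature, and the entire trimmed gradient. The complete proof is Appendix A.

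The hypotheses need care. The printed proposition restricts neither the number of labels nor the contraction factor, although KPK's proof restricts both. We prove the full conclusion under one explicit restriction on these quantities, inequality (3) below. It is not a consequence of KPK's side conditions, and no valid replacement could be, because those conditions admit a counterexample. Appendix B settles these questions about the statement and is not used in the proof.

The next two sections review earlier work and describe the update. The results and their implications follow, and all proofs are in the appendices.

## Related Works

We first review analyses of the IM effect. Kim et al. (2024) introduced the effect. Cho et al. (2025) reinforced it with trimmed losses and growing mini-batches, adapting the Dash method of Xu et al. (2021). KPK extend that analysis, and theirs is the only earlier argument for the polarization property that we know. Kim and Kim (2026) study a different question, namely why the effect arises in autoencoders.

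The tools used here are standard. Common descent directions are due to multi-objective optimization (Fliege and Svaiter 2000; Désidéri 2012). In machine unlearning, Bu et al. (2024) lower one loss and raise another along a normalized gradient difference, which we borrow for Proposition 2(b). Contraction under the Polyak–Łojasiewicz (PL) inequality is classical (Karimi, Nutini and Schmidt 2016), and it is known to tolerate a bounded gradient bias up to an error term (Ajalloeian and Stich 2020). KPK already apply Hoeffding's inequality to the labeled gradients when treating the outlier risk. Our observation is that this one estimate suffices for both risks.

It is also known that bounded gradients conflict with global strong convexity (Nguyen et al. 2018) and with the global PL inequality (Karimi, Nutini and Schmidt 2026). Proposition 3(a) is an instance of that conflict.

## The IMBoost Method

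### Preliminaries

**Mathematical Notations.** Let $\mathbb P_i$ and $\mathbb P_o$ be the inlier and outlier distributions, and let $\Theta\subseteq\mathbb R^d$ be convex with nonempty interior. The loss $l(\theta;x)\in[0,1]$ is differentiable in $\theta\in\Theta$. Its means under the two distributions are $R_i(\theta)$ and $R_o(\theta)$, and $\min R_i=0$. Fix $\gamma>1$ and $\delta\in(0,1)$.

### Loss Function and Update

After $T_1$ warm-up steps, step $t$ uses $m$ labeled inliers and $n$ labeled outliers. As in KPK's analysis, these are independent draws from $\mathbb P_i$ and $\mathbb P_o$, and probabilities are conditional on $\theta_{t-1}$. Write $g^i$ and $g^o$ for their average loss gradients at $\theta_{t-1}$.

The trimmed gradient $h$ is the average loss gradient over the points of an unlabeled mini-batch whose loss is at most $R_i(\theta_{t-1})$. We set $h=0$ if there are none. The update is

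$$
\theta_t=\theta_{t-1}-\eta_t g_t,\qquad g_t=h+\lambda_{1,t}\,g^i-\lambda_{2,t}\,g^o. \tag{1}
$$

As in KPK's proof, there is no projection, and the update is understood to stay in $\Theta$.

## Theoretical Analysis

KPK make the following four assumptions.

**Assumption 1 (IM Effect).** For some $0<a_1<a_2<1$ and $0<a_3<1-a_2$, we have $R_o-R_i\ge a_3$ wherever $R_i\in[a_1,a_2]$.

**Assumption 2 (Bounded and Smooth Gradient).** For some $G,L,\mu>0$, the following hold on $\Theta$:

1. $\|\nabla l(\theta;x)\|\le G$ for all $x$.
2. $\nabla R_i$ and $\nabla R_o$ are $L$-Lipschitz.
3. $\|\nabla R_i\|^2\ge2\mu R_i$.

**Assumption 3 (Uniform Margin).** For some $c\in(0,1)$ and all $\theta$, we have $\mathbb E_i\sqrt{l(\theta;X)}\le(1-c)\sqrt{R_i(\theta)}$.

**Assumption 4 (Gradient Discrepancy).** For some $c_1,c_2>0$, we have $\|\nabla R_o\|^2\ge c_1$ and $\langle\nabla R_i,\nabla R_o\rangle\le-c_2$ wherever $R_i\in[a_1,a_2]$.

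By the *standing hypotheses* we mean Assumptions 1–4, together with $t>T_1$ and $a_1\le R_i(\theta_{t-1})\le a_2\gamma^{-(t-1)}$. KPK's printed statement is that, under these hypotheses, some $\eta_t>0$ and some weights proportional to $\gamma^{-(t-T_1-1)}$ give

$$
R_i(\theta_t)\le\gamma^{-1}R_i(\theta_{t-1})\quad\text{and}\quad R_o(\theta_t)>R_o(\theta_{t-1}) \tag{2}
$$

with probability at least $1-\delta$.

Their proof also assumes a large initial mini-batch, a long warm-up, a strong IM effect and enough labels. Tacitly, it needs $\gamma$ close enough to 1 that an admissible learning rate exists. We replace all of these requirements by

$$
\Big(\frac1m+\frac1n\Big)\log\frac2\delta+\frac{2L}{\mu}\Big(1-\frac1\gamma\Big)<\frac{c_2}{G^2}. \tag{3}
$$

**Proposition 1 (Polarization Property).** *Assume the standing hypotheses and (3). Let $\Delta>0$ be at most the difference between the two sides of (3), and set*

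$$
\lambda_{1,t}=\lambda_{2,t}=\frac{3a_2}{a_1\Delta}\,\gamma^{-(t-T_1-1)},\qquad \eta_t=\frac{1-\gamma^{-1}}{\mu\lambda_{1,t}}.
$$

*Then, with probability at least $1-\delta$,*

$$
R_i(\theta_t)\le\gamma^{-1}R_i(\theta_{t-1})\quad\text{and}\quad R_o(\theta_t)\ge R_o(\theta_{t-1})+\frac{c_1(1-\gamma^{-1})}{2\mu}.
$$

KPK's side conditions also permit very unbalanced label sets, and they permit a larger $\gamma$ when $c_1$ is much larger than $c_2$. Unequal weights handle these two regimes.

**Proposition 2 (Unequal Weights).** *Assume the standing hypotheses. In each of the following cases, some positive $\eta_t,\lambda_{1,t},\lambda_{2,t}$ give (2) with probability at least $1-\delta$.*

*(a) We have $m+n>2G^4c_2^{-2}\log(2/\delta)$, and $\gamma$ is sufficiently close to 1. Here $\lambda_{1,t}:\lambda_{2,t}=m:n$.*

*(b) Both $m$ and $n$ are sufficiently large, and*

$$
\frac L\mu\Big(1-\frac1\gamma\Big)<\min\Big\{\frac12,\ \frac{\max(c_1,c_2)}{G^2}\Big\}. \tag{4}
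$$

*Here the ratio of the weights depends on $\theta_{t-1}$.*

KPK's learning-rate bounds force (4) with its right side multiplied by $2a_2$ (Appendix B-III). Given enough labels, part (b) thus covers their whole range of $\gamma$ when $a_2\le1/2$, and it is always within a factor of two.

**Proposition 3 (Necessity of a Side Condition).**

*(a) If $\Theta=\mathbb R^d$, the standing hypotheses cannot be met, so the printed statement holds vacuously.*

*(b) For every $\gamma>1$, $t\ge2$ and $L\ge1/2$, some model on $[-1,1]$ meets the standing hypotheses while no parameter $\theta_t$ satisfies (2). If $\gamma^{t-1}\le2$ and $L(1-\gamma^{-1})\le1$, the second term of (3) is at most $64c_2/G^2$ in this model.*

*(c) For every $\gamma$, $t$ and value of $c_2/G^2$ in $(0,1/288]$, some model on $[-1,1]^2$ meets the standing hypotheses and has the following property. Whatever the positive learning rate and weights, (2) holds with probability at least $1-\delta$ only if*

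$$
m+n\ge\frac{G^2}{288\,c_2}\log\frac1{16\delta}.
$$

*(d) On $[-1,1]^2$, the printed statement can fail even when all the side conditions in KPK's proof hold.*

**Theoretical Implications.** The first implication concerns *the warm-up*. The proof of Proposition 1 uses only $\|h\|\le G$ about the unlabeled data, so it applies to every threshold, mini-batch size and warm-up length. It uses neither Assumption 3 nor the gap $a_3$, and it needs the PL inequality only at $\theta_{t-1}$. The weights it selects are large. This is allowed, since the theorem asserts only that suitable weights exist, but it does not explain the small weights used in KPK's experiments.

The second concerns *the number of labels*. For $m=n$ and $\delta\le1/32$, Proposition 3 shows that both terms of (3) are optimal up to absolute constants. The resulting label budget has order $(G^2/c_2)\log(1/\delta)$. When $c_1$ and $c_2$ are comparable, KPK's condition asks for order $(G^2/c_2)^2\log(1/\delta)$.

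The third concerns *repeated steps*. The constant $3a_2/(a_1\Delta)$ does not depend on $t$ if $\Delta$ is computed from the smallest label sets. The conclusion also gives $R_i(\theta_t)\le a_2\gamma^{-t}$. With fresh labels and a union bound, Proposition 1 therefore iterates until $R_i$ drops below $a_1$.

## Concluding Remarks

The polarization property is a statement about a common descent direction, and the margin $c_2$ alone controls its error terms. Like KPK's analysis, this one assumes independently drawn labels. Adaptively queried and reused labels, as in the implemented algorithm, remain to be analyzed.

## A. Proof of the Polarization Property

Put $\theta=\theta_{t-1}$, $f_1=R_i$, $f_2=-R_o$ and $u_k=\nabla f_k(\theta)$. By dominated convergence, $\mathbb Eg^i=u_1$ and $\mathbb Eg^o=-u_2$. The standing hypotheses give $\|u_k\|\le G$ and $c_2\le\langle u_1,u_2\rangle\le G^2$. Integrating the Lipschitz gradient along a segment gives

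$$
f_k(\theta)-f_k(\theta-v)\ge\langle u_k,v\rangle-\tfrac L2\|v\|^2. \tag{5}
$$

The only result we cite is Hoeffding's inequality (1963, Theorem 2): if $Y$ is a sum of independent variables with $|Y_j|\le b_j$, then $\Pr(Y<\mathbb EY-a)\le\exp\big(-a^2/(2\sum_j b_j^2)\big)$ for every $a>0$.

### A-I. A One-Step Bound

**Lemma 1.** *Let $\eta,\lambda_1,\lambda_2>0$ be the parameters in (1), and let $\sigma=\sqrt{2\log(2/\delta)(\lambda_1^2/m+\lambda_2^2/n)}$. With probability at least $1-\delta$, for both $k=1,2$,*

$$
f_k(\theta)-f_k(\theta_t)\ge\eta\Big[\langle u_k,\lambda_1u_1+\lambda_2u_2\rangle-(1+\sigma)G\|u_k\|\Big]-\tfrac L2\eta^2G^2(1+\lambda_1+\lambda_2)^2 .
$$

*Proof.* The variable $\langle u_k,\lambda_1g^i-\lambda_2g^o\rangle$ has mean $\langle u_k,\lambda_1u_1+\lambda_2u_2\rangle$. It is a sum of independent terms, of which $m$ are bounded by $\lambda_1G\|u_k\|/m$ and $n$ by $\lambda_2G\|u_k\|/n$. By Hoeffding's inequality, it falls more than $\sigma G\|u_k\|$ below its mean with probability at most $\delta/2$. Outside these two events, apply (5) with $v=\eta g_t$, using $\langle u_k,h\rangle\ge-G\|u_k\|$ and $\|g_t\|\le G(1+\lambda_1+\lambda_2)$. ∎

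### A-II. Proof of Proposition 1

Let

$$
s=\frac{1-\gamma^{-1}}{\mu},\qquad \varepsilon=\sqrt{2\log(2/\delta)\Big(\frac1m+\frac1n\Big)},\qquad \nu=\frac1{\lambda_{1,t}}.
$$

By the choice of $\Delta$, we have $\varepsilon^2/2+2Ls+\Delta\le c_2/G^2\le1$. Since $\gamma^{-(t-T_1-1)}\ge\gamma^{-(t-1)}\ge a_1/a_2$, we also have $\nu\le\Delta/3$. In particular $\varepsilon\le\sqrt2$, $Ls\le1/2$ and $\nu\le1/3$, so

$$
\frac{(\varepsilon+\nu)^2+Ls(2+\nu)^2}{2}
=\frac{\varepsilon^2}2+2Ls+\nu\Big(\varepsilon+2Ls+\frac{(1+Ls)\nu}2\Big)
\le\frac{\varepsilon^2}2+2Ls+3\nu\le\frac{c_2}{G^2}. \tag{6}
$$

Apply Lemma 1 with $\eta=s\nu$ and $\sigma=\varepsilon/\nu$, then $ab\le(a^2+b^2)/2$, and then (6). With probability at least $1-\delta$, for both $k$,

$$
\begin{aligned}
f_k(\theta)-f_k(\theta_t)
&\ge s\Big[\|u_k\|^2+c_2-(\varepsilon+\nu)G\|u_k\|-\tfrac12Ls(2+\nu)^2G^2\Big]\\
&\ge s\Big[\tfrac12\|u_k\|^2+c_2-\tfrac12G^2\big((\varepsilon+\nu)^2+Ls(2+\nu)^2\big)\Big]
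\ \ge\ \tfrac s2\|u_k\|^2 .
\end{aligned}
$$

For $k=1$, the last quantity is at least $s\mu R_i(\theta)=(1-\gamma^{-1})R_i(\theta)$. For $k=2$, it is at least $sc_1/2$. ∎

The step has length at most $3sG$, so it stays in $\Theta$ whenever $\Theta$ contains the ball of that radius about $\theta$.

## B. Proofs on the Scope of the Statement

### B-I. Proof of Proposition 2

We keep the notation of Appendix A. By Cauchy–Schwarz, $\|u_k\|\ge c_2/G$.

**(a)** Let $N=m+n$ and $\zeta=c_2/G-G\sqrt{2\log(2/\delta)/N}$, so that $0<\zeta\le c_2/G\le G$. Take

$$
(\lambda_1,\lambda_2)=\frac\lambda N(m,n),\qquad \lambda=\frac{2Ga_2}{\zeta a_1}\gamma^{-(t-T_1-1)}\ge\frac{2G}\zeta\ge2 .
$$

Since $c_2/G\le\|u_k\|\le G$, we have $\langle u_k,u_j\rangle\ge c_2\|u_k\|/G$ for all $j,k$. The bracket in Lemma 1 is therefore at least $\lambda\|u_k\|(\zeta-G/\lambda)\ge\lambda\zeta^2/2$. The subtracted last term is at most $2LG^2(\eta\lambda)^2$.

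With $\eta\lambda=\zeta^2/(8LG^2)$, both functions decrease by at least $\zeta^4/(32LG^2)$. As $R_i\le1$, this gives (2) whenever $1-\gamma^{-1}\le\zeta^4/(32LG^2)$.

**(b)** Let $\beta$ be the left side of (4). Put $e_k=u_k/\|u_k\|$, $r=\beta\|u_1\|/L$ and $v_0=r(e_1+e_2)$. At $v=v_0$, the right side of (5) equals

$$
r\big(1+\langle e_1,e_2\rangle\big)\big(\|u_k\|-\beta\|u_1\|\big).
$$

For $k=1$, this exceeds $\beta\|u_1\|^2/(2L)\ge(1-\gamma^{-1})R_i(\theta)$. For $k=2$, it is positive, because $\|u_2\|\ge\max(c_1,c_2)/G>\beta G$. By continuity, both strict inequalities persist for $v$ near $v_0$.

Now take $\lambda_k=\lambda/\|u_k\|$ and $\eta=r/\lambda$. Then

$$
\mathbb E\|\eta g_t-v_0\|\le rG\Big(\frac1\lambda+\frac1{\|u_1\|\sqrt m}+\frac1{\|u_2\|\sqrt n}\Big).
$$

For large $\lambda$, $m$ and $n$, Markov's inequality and (5) give (2) with probability at least $1-\delta$. ∎

### B-II. Proof of Proposition 3(a)–(c)

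**(a)** On $\mathbb R^d$, smoothness and the PL inequality give, at every $\theta$,

$$
R_i\big(\theta+\nabla R_i(\theta)/L\big)\ge R_i(\theta)+\frac{\|\nabla R_i(\theta)\|^2}{2L}\ge\Big(1+\frac\mu L\Big)R_i(\theta).
$$

Taking suprema and using $0\le R_i\le1$ yields $R_i\equiv0$. This contradicts $R_i(\theta_{t-1})\ge a_1$.

In both models below, each inlier carries an independent fair bit $B\in\{0,1\}$ that multiplies its loss. By Jensen's inequality, Assumption 3 then holds with $c=1-1/\sqrt2$. Both models have $R_i\le1/4$ and all outlier losses in $[1/2,1]$, so Assumption 1 holds with $a_2=a_3=1/4$.

**(b)** Put $r=\gamma^{-(t-1)/2}$ and $b=r(1+\gamma^{-1/2})/2$. Define an even function $H$ by $H(0)=0$ and $H'(w)=\max\{-1/4,\min(Lw,1/4)\}$. On $[-1,1]$, let the inlier loss be $B\theta^2/2$ and the outlier loss be $1-H(\theta-b)$. Then $R_i=\theta^2/4$, and Assumption 2 holds with $G=1$, $\mu=1/2$ and the given $L$.

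Take $\theta_{t-1}=r$ and $a_1=r^2/4=a_2\gamma^{-(t-1)}$. If $|\theta|\ge r$, then $\theta-b$ has the sign of $\theta$ and modulus at least $r-b$. Hence Assumption 4 holds with $c_1=H'(r-b)^2$ and $c_2=rH'(r-b)/2$.

The inequality $R_i(\theta_t)\le R_i(r)/\gamma$ forces $\theta_t\le r\gamma^{-1/2}=2b-r$. Then $|\theta_t-b|\ge r-b$, so $R_o(\theta_t)\le R_o(r)$ and (2) fails.

Finally, $r-b\ge r(1-\gamma^{-1})/4$. If $r^2\ge1/2$ and $L(1-\gamma^{-1})\le1$, it follows that $c_2\ge L(1-\gamma^{-1})/16$. This is $1/64$ of the second term of (3).

**(c)** Fix $\kappa>0$ with $\kappa^2\le1/2$, and $\rho\in(0,1]$ with $\rho\kappa^2\le\gamma^{-(t-1)}$. Choose a $C^1$ function $\varphi$ with

$$
\varphi(\kappa)=0,\qquad \varphi'(\kappa)=1,\qquad |\varphi'|\le1,\qquad |\varphi(y)|\le y^2/4 .
$$

One choice is $\varphi(y)=a\,\psi((y-\kappa)/a)$, where $a=\kappa^2/16$ and $\psi(w)=w\max(1-w^2,0)^2$.

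Give each sample a random sign $S$ of mean $\kappa$, and set $q_S(y)=y^2/2+(S-\kappa)\varphi(y)$. On $[-1,1]$ we have $0\le q_S\le1$, $|q_S'|\le3$ and $\mathbb Eq_S(y)=y^2/2$. Also $q_S(\kappa)=\kappa^2/2$ and $q_S'(\kappa)=S$.

For $\theta=(y,z)\in[-1,1]^2$, let the inlier loss be $\rho Bq_S(y)$ and the outlier loss be $3/4+\rho(z-q_S(y))/8$. Then

$$
R_i=\frac{\rho y^2}4,\qquad R_o=\frac34+\frac\rho8\Big(z-\frac{y^2}2\Big).
$$

The standing hypotheses hold at $\theta_{t-1}=(\kappa,0)$ with

$$
G=3\rho,\quad L=\mu=\frac\rho2,\quad a_1=\frac{\rho\kappa^2}4,\quad c_1=\frac{\rho^2}{64},\quad c_2=\frac{\rho^2\kappa^2}{16}.
$$

Only inliers with $B=0$ survive trimming, so $h=0$. The $y$-component of $g_t$ is thus a positive combination of $\sum B_jS_j$ over the labeled inliers and $\sum S_j$ over the labeled outliers. If both sums are nonpositive, then $y$ does not decrease and (2) fails.

We bound the probability of this event by the classical two-point argument of Le Cam. Let $p$ be the law of $k$ independent signs of mean $\kappa$, and let $A$ be the set of sign patterns with nonpositive sum. Then $|A|\ge2^{k-1}$, and $p(\omega)p(-\omega)=((1-\kappa^2)/4)^k$ for every pattern $\omega$. By Cauchy–Schwarz,

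$$
\tfrac12(1-\kappa^2)^{k/2}\le\sum_{\omega\in A}\sqrt{p(\omega)p(-\omega)}\le\sqrt{p(A)}.
$$

Condition on the bits and apply this to the two independent sums. We obtain

$$
\Pr\big(\text{(2) fails}\big)\ge\tfrac1{16}(1-\kappa^2)^{m+n}\ge\tfrac1{16}e^{-2\kappa^2(m+n)}. \tag{7}
$$

Since $c_2/G^2=\kappa^2/144$, the claim follows. ∎

The last model also shows that Proposition 1 is not vacuous. Take $\rho=1$, $\kappa=1/2$ and any fixed $t$. All its hypotheses hold once $\gamma$ is near 1 and $m,n$ are large.

### B-III. KPK's Side Conditions and Proof of Proposition 3(d)

KPK work at level $\delta'=\delta/7$, with weights $(M_3,M_4)\gamma^{-(t-T_1-1)}$. They take the initial mini-batch size $n_0$ large enough that two constants $C_1,C_2=O(n_0^{-1/2})$ are below 1. With $p_o$ the outlier ratio, and $a_4$ any constant such that $\mathbb P_o(l\le R_i)\le a_4R_i$, they define

$$
M_1=c(1-p_o)(1-C_1)(1-C_2),\qquad M_2=7p_o(1+C_2)a_2a_4+\tfrac13\log(1/\delta').
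$$

They then require the following three quantities to be positive:

$$
\begin{aligned}
C_5&=c_2-O(G^2\gamma^{-T_1/2}),\\
C_6&=\frac{1-\gamma^{-1}}{\mu a_2-2G^2K},\quad\text{where } K=\frac1{\delta'n_0M_1}+\frac{M_2}{M_1}+\Big(\frac{M_3}m+\frac{M_4}n\Big)\gamma^{T_1},\\
C_7&=M_3c_1+M_4c_2-G^2\sqrt{2\log(2/\delta')\big(M_3^2/m+M_4^2/n\big)}.
\end{aligned}
$$

The error term in $C_5$ is positive, and its implied constant depends only on $M_1,M_2,n_0,\delta'$. Their learning rate must satisfy

$$
C_6\le\eta_t\le\frac1L,\qquad \eta_t<\frac{2(C_5+C_7)}{LG^2(1+M_3+M_4)}. \tag{8}
$$

We have $C_6>(1-\gamma^{-1})/(\mu a_2)$ and $C_5+C_7\le(1+M_3+M_4)\max(c_1,c_2)$. Substituting these in (8) gives the comparison stated after Proposition 2.

The condition $C_6>0$ fails whenever $R_i$ attains the value $a_2$ on $\Theta$. In that case the PL inequality gives $\mu a_2\le G^2/2$, while $K>M_2>1/4$. Proposition 1 has no such restriction.

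**Proof of (d).** Use the model of part (c), with $\delta=1/20$, $p_o=1/2$ and $M_3=M_4=1$. We may take $a_4=1$, because no outlier has loss at most $R_i$. The quantities $M_1$, $M_2$, $K$, $C_5/G^2$ and $C_7/G^2$ do not depend on $\rho$. Choose the remaining parameters in this order.

1. Take $m=n$ so large that $C_7/G^2\ge1/1152$ for every $\kappa$. This is possible because $c_1/G^2=1/576$.
2. Take $\kappa$ so small that the lower bound in (7) exceeds $1/20$.
3. Set $1-\gamma^{-1}=10^{-5}$. Take $n_0$ so large that $C_1,C_2<1$, then $T_1$ so large that $C_5>0$. Set $t=T_1+1$.
4. Take $\rho$ so small that $\rho\kappa^2\le\gamma^{-T_1}$ and $\mu a_2-2G^2K=\rho/8-18\rho^2K\ge\rho/16$.

Now $0<C_6\le16\cdot10^{-5}/\rho$, while both upper bounds in (8) are at least $1/(864\rho)$. All of KPK's side conditions therefore hold. Yet by (7), conclusion (2) fails with probability greater than $\delta$ for every positive learning rate and all positive weights. ∎

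The example exposes a gap in the original argument, which treats the gradients of inliers that survive trimming as having mean $\nabla R_i$. Here they all vanish, although $\nabla R_i\ne0$. Lemma 1 avoids this issue because it uses only the norm of $h$.
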